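# Any mixture of K signals is determined by 2K+1 autocorrelations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendory showed that one signal is determined by its second and third autocorrelations, so that it can be estimated from noisy data in which its occurrences cannot be located. We treat $K$ signals with unknown densities and make no genericity assumption. Every mixture of $K$ real, compactly supported signals, in any dimension, is determined up to translations by its autocorrelations of orders $2,\dots,2K+1$. The first $2K$ do not suffice in general. For bounded signals of a fixed size on the grid, the inversion is uniformly Hölder in Wasserstein distance, with the optimal exponent $1/(2K+1)$. For a known noise level $\sigma\ge1$, this gives error $O(\min\{1,\sigma N^{-1/(4K+2)}\})$ from $N$ samples, with well-separated or Poisson occurrences. In the Poisson model this rate is minimax optimal. If $\sigma$ is only an upper bound on the noise level, the optimal Poisson rate is unchanged for $K=1$, and for $K\geq2$ the exponent becomes $1/(4K+4)$.

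## 1 Introduction

We study the recovery of signals $x_1,\dots,x_K$ that recur at unknown positions in one long, noisy measurement. The problem is known as multi-target detection. It serves as a model for cryo-electron microscopy of molecules too small to be located in the micrograph [1, 2]. At low signal-to-noise ratio the occurrences can be neither found nor clustered. One can still estimate the autocorrelations of the signals, mixed according to their densities, and try to invert them.

For $K=1$, Bendory [1, Proposition 3.1] inverts the second and third autocorrelations explicitly. A counterpart for compactly supported functions is classical [3]. For generic signals, the density and the noise level are determined as well ([1, Proposition 3.3], [2, Corollary 4.4]). Later work gives sample complexity bounds [4, 5] and recovery guarantees for a single function with a non-vanishing Fourier transform [6].

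Much less is known for $K>1$. A parameter count suggests that three autocorrelations determine about $L/2$ generic signals of length $L$ [2]. There are also results for generic mixtures in the cyclic model of multireference alignment [7, 8]. Such results do not cover all mixtures, and they give no uniform error bound. In the cyclic model, even a single non-generic signal may require an order that grows with its length [9].

We show that the aperiodic problem has a sharp answer, which depends on $K$ alone.

- The order needed to determine *every* mixture of $K$ signals is exactly $2K+1$ (Theorem 3.1). The case $K=1$ contains Proposition 3.1 of [1].
- For bounded signals of a fixed size on the grid, the inversion is uniformly stable, with the optimal exponent (Theorem 3.2).
- For well-separated occurrences in one dimension, the same order determines the noise level too, provided $K=1$ or $L\ge5$ (Theorem 3.3). This removes the genericity assumption from Proposition 3.3 of [1].
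- For bounded signals with Poisson occurrences, we find the minimax rate, with known and with unknown noise (Theorem 3.4).

The closest results of this kind concern finite Gaussian mixtures [10, 11, 12]. Our plan of combining a moment comparison inequality with moment-matching examples comes from that literature, especially Wu and Yang [11]. Here, however, the moments are available only after summation over all translations, and the data are dependent. The main new tool is Lemma B.1, which describes the span of the autocorrelations of a signal with values in a finite-dimensional algebra. It applies even when signals collide, shrink to zero or change their supports.

Section 2 defines the model, Section 3 states the results, and Section 4 gives the extremal examples. The remaining proofs are in the appendices.

## 2 Model

Fix $d\ge1$ and $L\ge2$, and let $Q=\{0,\dots,L-1\}^d$. A signal is an element of $\mathbb R^Q$, extended by zero to $\mathbb Z^d$. We write $\|x\|$ for its Euclidean norm and $\tau_tx$ for its translate by $t$. On a cube $\Omega$ with $N$ points and side at least $2L$, we observe

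$$y=\sum_{k=1}^K s_k*x_k+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I).$$

We use the two placement models of [2].

- **Separated model.** The $s_k$ are arbitrary deterministic binary arrays, and all occurrences lie in $\Omega$. Any two starting points differ by at least $2L-1$ in some coordinate. The density $\rho_k$ is the number of occurrences of $x_k$ divided by $N$.
- **Poisson model.** The $s_k[t]$, $t\in\mathbb Z^d$, are independent Poisson variables with means $\rho_k$. Occurrences may overlap.

The positions are nuisance variables. The target is the *mixture* $\mu=\sum_k\rho_k\delta_{x_k}$, with $\rho_k\geq0$. We identify a signal with its translates and discard zero signals.

For quantitative statements we use the class $\mathcal M_K$ of mixtures of at most $K$ signals with $\|x_k\|\le1$ and $\sum_k\rho_k\le1$. There is no lower bound on the densities, the norms or the distances between signals. Put $\operatorname{dist}(x,x')=\min_t\|x-\tau_tx'\|$ and

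$$W(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu') : f(0)=0,\ f\text{ is 1-Lipschitz for dist}\Big\}.$$

This is the Wasserstein-1 distance between the two mixtures, once each is completed to a probability measure by mass at the zero signal. Unless stated otherwise, constants depend only on $d,L,K$ and the orders involved.

## 3 Autocorrelation analysis

The autocorrelation of order $j$ is

$$a_x^j[\ell_1,\dots,\ell_{j-1}]=\sum_i x[i]\,x[i+\ell_1]\cdots x[i+\ell_{j-1}].$$

For a function on $\mathbb R^d$ the sum is replaced by an integral. For a signed measure $\nu=\sum_k\nu_k\delta_{x_k}$, put

$$a_\nu^j=\sum_k\nu_ka_{x_k}^j,\qquad \Delta_{p,q}(\nu)=\max_{p\le j\le q}\|a^j_\nu\|_\infty .$$

We first invert exact autocorrelations, and then turn to the data.

**Theorem 3.1.** *Let $p\geq2$. Two mixtures of at most $K$ signals with the same autocorrelations of orders $p,\dots,p+2K-1$ are equal. In particular, orders $2,\dots,2K+1$ suffice. The same holds for real, bounded, compactly supported measurable functions on $\mathbb R^d$.*

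*Conversely, for all $K\ge1$ and $L\ge2$, there are two different mixtures of $K$ signals with the same autocorrelations of orders $1,\dots,2K$.*

*Proof.* See Appendix B and Example 4.1. □

On the one-dimensional grid, the case $p=2$ also follows by combining the endpoint argument of [1] with Prony's. Suppose that the difference $\nu$ of the two mixtures is non-zero. Align its atoms to start at $0$, and let $\lambda$ be the largest index at which one of them is non-zero. For $0\le i_1,\dots,i_j\le\lambda$,

$$a_\nu^{j+2}[i_1,\dots,i_j,\lambda]=\sum_k \nu_kx_k[0]x_k[\lambda]\;x_k[i_1]\cdots x_k[i_j].$$

These are the moments of a non-zero signed measure with at most $2K$ atoms, so they cannot all vanish for $j\le 2K-1$.

This argument gives no uniform bound, because the endpoints may be arbitrarily small. The next result has no such limitation.

**Theorem 3.2.** *Let $p\ge2$ and $q=p+2K-1$. For all $\mu,\mu'\in\mathcal M_K$,*

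$$W(\mu,\mu')\le C\,\Delta_{p,q}(\mu-\mu')^{1/q}.$$

*For $p=2$, the exponent $1/(2K+1)$ cannot be increased. If $\mu$ has exactly $K$ distinct atoms, then also $W(\mu,\mu')\le C_\mu\Delta_{p,q}(\mu-\mu')$ for all $\mu'\in\mathcal M_K$.*

*Proof.* See Appendix C and Example 4.1. □

We now pass to the data. Call a shift $(\ell_1,\dots,\ell_{j-1})$ *short* if $0,\ell_1,\dots,\ell_{j-1}$ lie in a translate of $Q$. At all other shifts $a_\mu^j$ vanishes. In the separated model, let $N\to\infty$ with convergent densities, and write $a_y^j$ for the limit of the autocorrelation of $y$ divided by $N$.

**Theorem 3.3.** *Consider the separated model with $d=1$, at most $K$ signals and an unknown noise level. If $K=1$ or $L\ge5$, then $a_y^1,\dots,a_y^{2K+1}$ at short shifts determine $\mu$ and $\sigma$, for every mixture. In the remaining cases, order $2K+2$ suffices. Orders up to $2K$ at short shifts do not determine every mixture, even when $\sigma$ is known.*

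*Proof.* See Appendix D. □

**Theorem 3.4.** *Let $\sigma\ge1$ and $R_q=\min\{1,\sigma N^{-1/(2q)}\}$.*

1. *Suppose that the noise level is known to be $\sigma$. In both models there is an estimator with $\mathbb E\,W(\hat\mu,\mu)\le CR_{2K+1}$, uniformly over $\mathcal M_K$ and over separated placements. In the Poisson model,*
$$cR_{2K+1}\le\inf_{\hat\mu}\sup_{\mu\in\mathcal M_K}\mathbb E\,W(\hat\mu,\mu)\le CR_{2K+1}.$$
2. *In the Poisson model with an unknown noise level in $(0,\sigma]$, the minimax risk is of order $R_3$ if $K=1$, and of order $R_{2K+2}$ if $K\ge2$.*

*Proof.* See Appendix E. □

Thus, in the Poisson model with known noise, reaching a small error $\eta$ for every mixture takes on the order of $(\sigma/\eta)^{4K+2}$ samples. The lower bounds hold for all estimators, including those that do not use autocorrelations.

## 4 Examples

**Example 4.1 (order $2K$ cannot detect a reflection).** For $0\le i\le 2K+1$, let $x_i$ consist of the two adjacent entries

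$$\Big(1-\frac{i}{2K+1},\ \frac{i}{2K+1}\Big).$$

Each entry of $a^j_{x_i}$ is a polynomial in $i$ of degree at most $j$. Hence

$$\sum_{i=0}^{2K+1}(-1)^i\binom{2K+1}{i}a^j_{x_i}=0\qquad(1\le j\le2K).$$

The first and last terms cancel, because $x_{2K+1}$ is a translate of $x_0$.

For $1\le i\le2K$, give $x_i$ the density $\kappa\binom{2K+1}{i}$, with $\kappa>0$ small. Let $\mu$ collect the even indices and $\mu'$ the odd ones. These are different mixtures of $K$ signals, mirror images of each other, with the same first $2K$ autocorrelations. For $K=2$, up to scale, they are $(3,2)$ and $(1,4)$ in proportion $2:1$, and the reversed pair.

Now multiply all signals by $\eta\le1$. Then $W$ is proportional to $\eta$, whereas $\Delta_{2,2K+1}=O(\eta^{2K+1})$. So the exponent in Theorem 3.2 is optimal for $p=2$.

**Example 4.2 (unknown noise costs one order).** Let $K\ge2$. Choose distinct $c_1,\dots,c_{2K}\in[-1,1]\setminus\{0\}$, exactly two of them negative, with $\sum_i1/c_i=0$. Give the one-entry signal $c_i$ the signed weight

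$$\nu_i=\frac{\kappa}{c_i^3\prod_{l\ne i}(c_i-c_l)}.$$

Then $\sum_i\nu_ic_i^j$ is $\kappa$ times the divided difference of $c^{j-3}$ at these nodes. It vanishes for $3\le j\le2K+1$. For $j=1$ it equals $-\kappa(\sum_i1/c_i)/\prod_ic_i=0$.

The signs of the $\nu_i$ alternate among the negative nodes and among the positive nodes, and both groups have even size. Hence $\nu=\mu-\mu'$, where each mixture has $K$ signals. Up to order $2K+1$, the two mixtures can differ only in $a^2[0]$. In the Poisson model a change of noise variance absorbs this difference, by (A.1) below.

## 5 Conclusion

Uniqueness from autocorrelations extends from one signal to all mixtures, and each additional signal costs exactly two orders. In the Poisson model the same count gives the minimax rate.

Three questions remain. First, our constants come from a compactness argument, and we do not control their growth in $K$ and $L$. Second, our estimator solves a non-convex moment-fitting problem, for which we claim no efficient algorithm. Third, we prove no matching statistical lower bound in the separated model, where long shifts may carry further information.

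## References

[1] T. Bendory. Estimation below the detection limit. Manuscript, March 2018.

[2] T. Bendory, N. Boumal, W. Leeb, E. Levin and A. Singer. Multi-target detection with application to cryo-electron microscopy. *Inverse Problems*, 35:104003, 2019.

[3] J. I. Yellott and G. J. Iverson. Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Am. A*, 9, 1992.

[4] A. Balanov, S. Kreymer and T. Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980.

[5] K. Abraham, A. Balanov, T. Bendory and C. Esteve-Yagüe. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.

[6] A. Little, D. Sanz-Alonso, M. Sweeney and R. Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579.

[7] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.

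[8] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 66, 2023.

[9] A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

[10] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2018.

[11] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

[12] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.

[13] A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.

[14] P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 29, 1980.

[15] C. A. Micchelli and P. Milman. A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory*, 29, 1980.

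[16] B. G. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.*, 17, 1989.

## A Estimating the autocorrelations

The following computations extend those of [1, 2] to all orders. Let $\mu\in\mathcal M_K$ and $\sigma\ge1$, and fix a short shift $\ell$. Sums run over those $i$ for which $i,i+\ell_1,\dots,i+\ell_{j-1}\in\Omega$.

**Separated model.** In the monomial $y[i]y[i+\ell_1]\cdots y[i+\ell_{j-1}]$, replace each power $y[u]^m$ by the Hermite polynomial $\sigma^m\mathrm{He}_m(y[u]/\sigma)$. The expectation of the result is the same monomial in the noiseless data. No translate of $Q$ meets two occurrences, so summing over $i$ and dividing by $N$ gives an unbiased estimator of $a_\mu^j[\ell]$. Each term has variance $O(\sigma^{2j})$ and is independent of all but $O(1)$ others.

**Poisson model.** Additivity of cumulants gives

$$\operatorname{cum}\big(y[i],y[i+\ell_1],\dots,y[i+\ell_{j-1}]\big)=a_\mu^j[\ell]+\sigma^2\,\mathbf 1_{\{j=2,\ \ell=0\}}.\tag{A.1}$$

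The field $y/\sigma$ is stationary, has finite dependence range, and has uniformly bounded moments of each order. Split each empirical moment into $O(1)$ sums of independent terms. By the Marcinkiewicz–Zygmund inequality, its error is $O(N^{-1/2})$ in every $L^m$. Cumulants are polynomials in moments, so by Hölder's inequality the plug-in cumulants of $y/\sigma$ have mean error $O(N^{-1/2})$.

In both models we obtain estimators with

$$\mathbb E\|\hat a^j-a^j_\mu\|_\infty\le C\sigma^jN^{-1/2}.\tag{A.2}$$

In the Poisson model, only the entry $\hat a^2[0]$ uses the noise level. For the other entries, (A.2) holds for any noise level in $(0,\sigma]$.

## B Proof of Theorem 3.1

Let $X(\xi)$, $\xi\in\mathbb C^d$, be the entire Fourier transform of $x$. The Fourier transform of $a^j_x$ is $X(\xi_1)\cdots X(\xi_j)$, restricted to $\xi_1+\dots+\xi_j=0$. We use the following fact twice.

**(T)** *If $x,x'$ are real and non-zero, and $X'(\xi)=c\,e^{t\cdot\xi}X(\xi)$ with $c\in\mathbb C$ and $t\in\mathbb C^d$, then $x'$ is $c$ times a translate of $x$.*

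Indeed, $|X|$ and $|X'|$ are even on $\mathbb R^d$, which forces $\operatorname{Re}t=0$.

The next lemma uses logarithmic derivatives, as does the inversion in [6]. Its dimension count is modelled on the generation of an algebraic group by an irreducible subvariety [13, §2.2]. All algebras are commutative and unital.

**Lemma B.1.** *Let $A$ be a finite-dimensional complex algebra. Let $F:\mathbb C^d\to A$ be entire and invertible at some point, and put*

$$E_j=\operatorname{span}\{F(\xi_1)\cdots F(\xi_j):\xi_1+\dots+\xi_j=0\}.$$

*There are a subalgebra $B$, a unit $\theta\in A$ and a linear map $T:\mathbb C^d\to A$ such that:*

1. *$\theta^{-1}e^{-T\xi}F(\xi)\in B$ for all $\xi$;*
2. *$E_j=\theta^jB$ for all $j\ge\dim B+1$.*

*Proof.* The set $\mathcal U$ on which $F$ is invertible is open and dense. For $\xi\in\mathcal U$, let $D(\xi)=F(\xi)^{-1}dF(\xi)$, a linear map from $\mathbb C^d$ to $A$. Fix $\xi_0\in\mathcal U$, and put $T=D(\xi_0)$ and $\theta=F(\xi_0)e^{-T\xi_0}$. Let $V$ be the span of $1$ and of the ranges of all the maps $D(\xi)-T$. Let $B$ be the algebra generated by $V$.

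The function in (1) equals $1$ at $\xi_0$, and its logarithmic derivative is $D-T$. Near $\xi_0$ it therefore lies in $\exp V\subset B$. By analytic continuation it lies in $B$ everywhere. This proves (1), and shows that $E_j\subset\theta^jB$.

Let $v=\dim V\le\dim B$ and $j\ge v+1$. Choose $\eta_0=\xi_0$, points $\eta_1,\dots,\eta_{v-1}\in\mathcal U$ and directions $h_i$ such that $1$ and the elements $(D(\eta_i)-D(\eta_0))h_i$ form a basis of $V$. Since $j>v$, we can add points $\eta_v,\dots,\eta_{j-1}$ so that all the $\eta_i$ sum to zero.

The basis property is open, and each coordinate projection maps the space $\sum_i\eta_i=0$ onto $\mathbb C^d$. After a small perturbation within this space, we may thus assume that every $\eta_i$ lies in $\mathcal U$. Define

$$\Psi(s)=e^{s_0}F\Big(\eta_0-\sum_{i=1}^{v-1}s_ih_i\Big)\prod_{i=1}^{v-1}F(\eta_i+s_ih_i)\prod_{i=v}^{j-1}F(\eta_i)\in E_j,\qquad s\in\mathbb C^v.$$

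Near $0$, the partial derivatives of $\log(\Psi(0)^{-1}\Psi(s))$ lie in $V$, and at $0$ they form a basis of $V$. By the inverse function theorem, $\Psi(0)e^w\in E_j$ for all small $w\in V$. Differentiating at $w=0$ gives $\Psi(0)w_1\cdots w_m\in E_j$ for all $w_1,\dots,w_m\in V$.

Hence $\Psi(0)B\subset E_j\subset\theta^jB$. Both outer spaces have dimension $\dim B$, which proves (2). □

We also need that, for every $\zeta\in A$,

$$B+\zeta B+\dots+\zeta^mB=B[\zeta]\qquad\text{if } m\ge\dim A-\dim B.\tag{B.1}$$

This holds because these spaces grow strictly with $m$ until they are invariant under multiplication by $\zeta$.

*Proof of uniqueness in Theorem 3.1.* Suppose that the difference of the two mixtures is $\nu=\sum_{k=1}^r\nu_k\delta_{x_k}\ne0$. Here $r\le2K$, the $x_k$ are non-zero, and no two are translates.

Apply the lemma to $A=\mathbb C^r$ and $F=(X_1,\dots,X_r)$, and put $b=\dim B$. By hypothesis and analytic continuation, the functional $(\nu_k)$ annihilates $E_j$ for $b+p-1\le j\le r+p-1$. By part (2) and (B.1), these spaces sum to $\theta^{b+p-1}B[\theta]$.

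If all elements of $B[\theta]$ had equal coordinates $k$ and $l$, part (1) would give $X_l=e^{t\cdot\xi}X_k$ for some $t$. By (T), this forces $k=l$. So $B[\theta]$ separates the coordinates and equals $\mathbb C^r$. Therefore $\nu=0$, a contradiction. □

## C Proof of Theorem 3.2

We use Kergin interpolation [14, 15]. Let $z_1,\dots,z_r$ lie in a fixed ball of a Euclidean space, and let $G$ be $C^{r-1}$ there. The polynomial

$$\sum_{i=0}^{r-1}\int_{\Sigma_i}D^iG(t_0z_1+\dots+t_iz_{i+1})(z-z_1,\dots,z-z_i)\,dt$$

agrees with $G$ at these points, where $\Sigma_i$ is the standard simplex, of mass $1/i!$. Its degree is at most $r-1$. Its coefficients are $O(\|G\|_{C^{r-1}})$, uniformly in the points.

Let $\Lambda=\{-L+1,\dots,2L-2\}^d$. For a function $f$ on finitely supported signals, let $\|f\|$ be the $C^{r-1}$ norm of its restriction to $\mathbb R^\Lambda$.

**Proposition C.1.** *Fix $r,p\ge2$ and $R\ge1$, and put $q=r+p-1$. Let $f$ be translation invariant and vanish unless $1/R\le\|x\|\le R$. For every signed measure $\nu$ with at most $r$ atoms in $\mathbb R^Q$, of any norms and weights,*

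$$\Big|\int f\,d\nu\Big|\le C\|f\|\,\Delta_{p,q}(\nu),\qquad C=C(d,L,r,p,R).$$

*Proof.* Otherwise there are $f_n,\nu_n$ with $\|f_n\|\le1$ and $|\int f_n\,d\nu_n|>n\Delta_{p,q}(\nu_n)$. Allowing zero weights, we may assume that $\nu_n$ has exactly $r$ non-zero atoms $x_{k,n}$, no two of them translates. We show that, along a subsequence,

$$f_n(x_{k,n})=\sum_{j=p}^q\sum_\ell c_{j,\ell,n}\,a^j_{x_{k,n}}[\ell]\qquad(1\le k\le r),\tag{C.1}$$

with a fixed finite set of shifts and bounded coefficients. Summing against the weights of $\nu_n$ then gives a contradiction.

*Step 1: coordinates.* Write each atom as $x=(\beta/\alpha)u$, with $\|u\|=1$ and $\alpha^2+\beta^2=1$. Along a subsequence, the points $z_{k,n}=(u_{k,n},\alpha_{k,n},\beta_{k,n})$ converge to $z_k=(u_k,\alpha_k,\beta_k)$.

We may translate the atoms, and change the signs of $(u,\beta)$ or of $(\alpha,\beta)$. Doing so, we arrange that:

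- $u_k=u_l$ whenever $u_k$ is, up to sign, a translate of $u_l$;
- $(\alpha_k,\beta_k)=(\alpha_l,\beta_l)$ whenever these vectors are proportional.

The translations needed are at most $L-1$ in each coordinate, so all supports stay in $\Lambda$. For each $n$, the set $Z_n=\{z_{k,n}\}_k\subset\mathbb R^\Lambda\times\mathbb R^2$ has $r$ points.

*Step 2: the limit algebra.* We take the usual flat limit of the sets $Z_n$. Give the polynomials of degree at most $r-1$ a Euclidean norm. Let $e_{1,n},\dots,e_{r,n}$ be an orthonormal basis of the orthogonal complement of those that vanish on $Z_n$.

Every function $G$ agrees on $Z_n$ with a unique combination of the $e_{i,n}$. Call its coefficient vector $\pi_n(G)\in\mathbb R^r$. Kergin interpolation on a fixed ball gives

$$|\pi_n(G)|\le C\|G\|_{C^{r-1}}.\tag{C.2}$$

Pass to a subsequence along which the $e_{i,n}$ converge and $\pi_n(P)\to\pi(P)$ for every polynomial $P$. The structure constants $\pi_n(e_{i,n}e_{j,n})$ converge too. They define an algebra structure on $\mathbb R^r$, for which $\pi$ is a surjective homomorphism. Let $A$ be the complexification of this algebra. We write $u[i],\alpha,\beta$ also for their images in $A$, where $\sum_iu[i]^2=\alpha^2+\beta^2=1$.

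Every character of $A$ is evaluation at one of the $z_k$. To see this, let $P_1,\dots,P_r$ be polynomials with $P_k(z_k)=0$. Then $\prod_k(P_k-P_k(z_{k,n}))$ vanishes on $Z_n$, so $\pi(\prod_kP_k)=0$. This rules out evaluation at any other point.

*Step 3: a spanning set.* The function $F(\xi)=\sum_{t\in\Lambda}u[t]e^{-\mathrm it\cdot\xi}\in A$ is invertible wherever the transforms $U_k$ of the $u_k$ are all non-zero. Apply Lemma B.1 to it. Put $b=\dim B$, $j_0=b+p-1$ and $m=q-j_0=r-b$.

No character annihilates both $\alpha$ and $\theta\beta$. So $\omega=\alpha+\kappa\theta\beta$ is a unit for some $\kappa\in\mathbb C$. Put $\zeta=\theta\beta/\omega$, so that $\alpha=\omega(1-\kappa\zeta)$. By Lemma B.1(2) and (B.1),

$$\sum_{j=j_0}^q\alpha^{q-j}\beta^{j-j_0}E_j=\theta^{j_0}\omega^m\sum_{i=0}^m(1-\kappa\zeta)^{m-i}\zeta^iB=\theta^{j_0}\omega^mB[\zeta].\tag{C.3}$$

We claim that $B[\zeta]=A$. If not, some surjective homomorphism $\psi$ from $A$ onto $\mathbb C\times\mathbb C$ or $\mathbb C[w]/(w^2)$ maps $B[\zeta]$ into the scalars. Indeed, a subalgebra that separates the characters contains all idempotents. If it is proper, Nakayama's lemma shows that its intersection with some maximal ideal $\mathfrak n$ fails to span $\mathfrak n/\mathfrak n^2$.

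Suppose first that $\psi$ is evaluation at two points $z_k\ne z_l$, and write $\psi(\theta)=(\theta_k,\theta_l)$. Lemma B.1(1) gives $U_l=(\theta_l/\theta_k)e^{t\cdot\xi}U_k$ for some $t$. By (T) and Step 1, $u_l=u_k$, and hence $\theta_l=\theta_k$. Since $\psi(\zeta)$ is a scalar, $\alpha_k\beta_l=\alpha_l\beta_k$. Step 1 now gives $z_k=z_l$, a contradiction.

Suppose next that $\psi$ sends the coordinates to $z_k+w(\dot u,\dot\alpha,\dot\beta)$. Write $\psi(\theta)=\theta_0+w\theta_1$ and $\psi\circ T=T_0+wT_1$. By Lemma B.1(1), the transform of $\dot u$ is

$$\dot U(\xi)=(\theta_1/\theta_0+T_1\xi)\,U_k(\xi).$$

Both transforms are periodic, so $T_1=0$ and $\dot u=(\theta_1/\theta_0)u_k$. The relation $\sum_iu[i]^2=1$ gives $\sum_iu_k[i]\dot u[i]=0$. Hence $\theta_1=0$ and $\dot u=0$.

Since $\psi(\zeta)$ is a scalar, we then have $\alpha_k\dot\beta-\beta_k\dot\alpha=0$. Together with $\alpha_k\dot\alpha+\beta_k\dot\beta=0$, this gives $\dot\alpha=\dot\beta=0$. So $\psi$ is not surjective, and the claim follows.

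*Step 4: conclusion.* The space $E_j$ lies in the span of the elements $a_u^j[\ell]\in A$. By (C.3) and the claim, the images under $\pi$ of the real polynomials

$$P_{j,\ell}=\alpha^{q-j}\beta^{j-j_0}a_u^j[\ell],\qquad j_0\le j\le q,$$

span $\mathbb R^r$. Choose $r$ of them whose images form a basis. For large $n$, their images under $\pi_n$ form a basis whose matrix has a uniformly bounded inverse.

Let $\chi$ be smooth and supported in $[1/2,2]$, with $\chi(1)=1$. Put

$$G_n(u,\alpha,\beta)=\chi(\|u\|^2)\,\chi(\alpha^2+\beta^2)\,f_n(\beta u/\alpha)\,\alpha^q\beta^{-j_0}.$$

Where this is non-zero, $\alpha$ and $\beta$ are bounded away from zero in terms of $R$. So $G_n$, extended by zero, has bounded $C^{r-1}$ norm. By (C.2), it agrees on $Z_n$ with a combination of the $P_{j,\ell}$ with bounded coefficients. Multiplying by $\beta^{j_0}/\alpha^q$ gives (C.1). □

*Proof of the bounds in Theorem 3.2.* Let $\nu=\mu-\mu'$, $r=2K$ and $\Delta=\Delta_{p,q}(\nu)$. We first show that if a set $S$ of atoms has distance at least $g>0$ from zero and from all other atoms, then

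$$|\nu(S)|\le C\Delta g^{-q}.\tag{C.4}$$

Split $S$ into connected components for the relation $\operatorname{dist}<g$. It suffices to treat one component, so assume that $S$ has diameter at most $rg$. Let $s\in[g,1]$ be the least norm in $S$. All norms in $S$ then lie in $[s,(r+1)s]$.

Fix a smooth $\varphi\ge0$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/4,\infty)$. Fix a smooth $\chi_1$ with $\chi_1(0)=0$ and $\chi_1=1$ on $[1,\infty)$. Put

$$f(x)=\chi_1\Big(\sum_{x_k\in S}\sum_t\varphi\big(\|sx-\tau_tx_k\|^2/g^2\big)\Big).$$

For $x\in\mathbb R^\Lambda$, only translates whose supports meet $\Lambda$ contribute. Hence $\|f\|\le C(s/g)^{r-1}$. Moreover, $f$ vanishes unless $1/2\le\|x\|\le r+2$, and on the atoms divided by $s$ it is the indicator of $S$. Applying Proposition C.1 to these rescaled atoms gives

$$|\nu(S)|\le C(s/g)^{r-1}s^{-q}\Delta=Cg^{1-r}s^{-p}\Delta\le Cg^{-q}\Delta.$$

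Now let $f$ be 1-Lipschitz with $f(0)=0$. Let $0=t_0<t_1<\cdots$ list zero and the positive values of $f$ on the atoms, and put $g_i=t_i-t_{i-1}$. The atoms with $f\ge t_i$ satisfy the hypothesis of (C.4) with $g=g_i$. Hence

$$\Big|\int f_+\,d\nu\Big|=\Big|\sum_ig_i\,\nu(f\ge t_i)\Big|\le\sum_ig_i\min\{2,C\Delta g_i^{-q}\}\le C'\Delta^{1/q}.$$

The negative part is treated in the same way. This proves the uniform bound.

Finally, suppose that $\mu$ has exactly $K$ atoms. Let $g>0$ be the least distance between distinct elements of $\{0\}\cup\{\tau_tx_k\}_{t,k}$. Since $W\le2$, we may assume that $\Delta$ is small in terms of $\mu$. The uniform bound then forces $\mu'$ to have an atom within $g/4$ of each $x_k$. These are all its atoms. Call their aligned translates $x_k'$ and their densities $\rho_k'$.

Apply Proposition C.1 to

$$\sum_t\varphi\big(\|x-\tau_tx_k\|^2/g^2\big)\quad\text{and}\quad\sum_t\varphi\big(\|x-\tau_tx_k\|^2/g^2\big)\langle x-\tau_tx_k,\tau_tv\rangle,$$

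where $v$ is a unit vector in the direction of $x_k'-x_k$. We get $|\rho_k-\rho_k'|+\rho_k'\|x_k-x_k'\|\le C_\mu\Delta$. Summing over $k$ bounds $W$. □

## D Proof of Theorem 3.3

The noiseless windows of length $L$ have a limiting distribution $\mathfrak m$ with at most $K(2L-1)+1$ atoms. Its moments of positive order are the entries of the $a_\mu^j$. At short shifts, the $a_y^j$ are the moments of $\mathfrak m*\mathcal N(0,\sigma^2I_L)$.

Convolution with a known Gaussian acts invertibly on the moments up to any given order. So Example 4.1 proves the last assertion. By Theorem 3.1, it remains to determine $\sigma$. Suppose that $(\mu,\sigma)$ and $(\mu',\sigma')$ give the same values, with $\tau=\sigma^2-\sigma'^2>0$.

**The case $K\ge2$.** We use Lindsay's moment-matrix argument [16]. If the values agree up to order $2h$, then so do the moments of $\mathfrak m*\mathcal N(0,\tau I_L)$ and $\mathfrak m'$. Suppose that

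$$\binom{L+h}{h}>K(2L-1)+1.\tag{D.1}$$

Then some non-zero polynomial $P$ of degree at most $h$ vanishes on the support of $\mathfrak m'$. The integral of $P^2$ is zero for $\mathfrak m'$ and positive for the other measure, a contradiction.

Inequality (D.1) holds for $(K,h)=(2,2)$ when $L\ge5$, and for $(K,h)=(1,2)$ when $L\geq2$. Raising both $K$ and $h$ by one preserves it, because the left side grows by at least $\binom{L+1}{2}\ge2L-1$. So we may take $h=K$ if $L\ge5$, and $h=K+1$ in all cases.

**The case $K=1$.** Write $\mu=\rho\delta_x$, $\mu'=\rho'\delta_{x'}$ and $m=a_y^1=\rho a_x^1$. As in [1, 2],

$$a_y^2[\ell]=\rho a_x^2[\ell]+\sigma^2\delta[\ell],\qquad a_y^3[k,\ell]=\rho a_x^3[k,\ell]+\sigma^2m\big(\delta[k]+\delta[\ell]+\delta[k-\ell]\big).$$

If $m=0$, then $\sum_{|\ell|<L}a_y^2[\ell]$ equals both $\sigma^2$ and $\sigma'^2$. So $m\ne0$. Put

$$e=a_y^2[L-1]=\rho x[0]x[L-1]=\rho'x'[0]x'[L-1].$$

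The entries $a_y^3[k,L-1]$ give

$$e\,(x'[k]-x[k])=\tau m\,(\delta[k]+\delta[k-L+1]).$$

Thus $e\ne0$. The interior entries of $x$ and $x'$ agree, and both endpoints increase by $\tau m/e\ne0$. It suffices to show that $\rho=\rho'$, since the two values of $a_y^1$ would then differ.

If $L=2$, then $D=x[0]-x[1]$ is the same for both signals. So $\rho$ and $\rho'$ both solve $D^2\rho^2+4e\rho=m^2$. This equation has at most one positive root.

If $L\ge3$, put

$$\alpha=\rho x[0]-\rho'x'[0]=\frac e{x[L-1]}-\frac e{x'[L-1]},\qquad\beta=\rho x[L-1]-\rho'x'[L-1]=\frac e{x[0]}-\frac e{x'[0]}.$$

Both are non-zero. The entry $a^2_y[L-2]$ gives $\alpha x[L-2]+\beta x[1]=0$. If $x[1]=0$, then $x[L-2]=0$, and $a_y^3[0,L-2]$ gives $\tau m=0$. Hence $x[1]\ne0$.

For $0<k<L-2$, the entry $a_y^3[k,L-2]$ gives

$$0=\alpha x[k]x[L-2]+\beta x[1]x[k+1]=\beta x[1]\,(x[k+1]-x[k]).$$

So all interior entries equal $x[1]$, and $\alpha+\beta=0$. Equality of the means now reads $(\rho-\rho')(L-2)x[1]=0$, so $\rho=\rho'$. □

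## E Proof of Theorem 3.4

**Upper bounds.** Let $\hat\mu\in\mathcal M_K$ minimize $\max_{p\le j\le q}\|a^j_{\hat\mu}-\hat a^j\|_\infty$, where $q=p+2K-1$. The parameter set is compact, so a measurable minimizer exists. By (A.2),

$$\mathbb E\,\Delta_{p,q}(\hat\mu-\mu)\le C\sigma^qN^{-1/2}.$$

Theorem 3.2, Jensen's inequality and $W\le2$ give risk at most $CR_q$. Take $p=2$ for known noise and $p=3$ for unknown noise.

For $K=1$ with unknown noise, we instead fit all entries of orders $1,2,3$ except $a^2[0]$. Let $\nu=\rho\delta_x-\rho'\delta_{x'}$, and let $\Delta^\circ$ be the largest absolute value of these entries for $\nu$. It suffices to prove that $W\le C(\Delta^\circ)^{1/3}$.

Dividing both signals by the larger norm $s\le1$ divides $W$ by $s$ and multiplies $\Delta^\circ$ by at most $s^{-3}$. So assume $\|x\|=1\ge\|x'\|$. By Theorem 3.2, it is enough to show that $a_\nu^2[0]=O(\Delta^\circ)$.

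Let $m,m'$ be the sums of the entries of $x,x'$, and put $D_j=\rho m^j-\rho'm'^j=\sum_\ell a_\nu^j[\ell]$. Then $D_1,D_3=O(\Delta^\circ)$, and we must bound $D_2$. There are three cases.

- If $mm'\le0$, then $|D_2|\le\max\{|m|,|m'|\}\,|D_1|$.
- If $mm'>0$ and $|m|\ge1/2$, use $(m+m')D_2=D_3+mm'D_1$.
- If $|m|<1/2$, put $h=\sum_{\ell\ne0}a^2_x[\ell]=m^2-1\le-3/4$, and define $h'$ likewise for $x'$. Summing the entries of $a_\nu^2$ and $a_\nu^3$ with $\ell_1\ne0$ shows that $\rho h-\rho'h'$ and $\rho mh-\rho'm'h'$ are $O(\Delta^\circ)$. Hence $\rho h(m-m')=O(\Delta^\circ)$. Now use $D_2=m'D_1+\rho m(m-m')$.

**Lower bounds.** For known noise, take Example 4.1 and $q=2K+1$. This also covers unknown noise when $K=1$. For unknown noise and $K\ge2$, take Example 4.2 and $q=2K+2$.

Choose $\kappa$ so that $\nu=\mu-\mu'$ has total variation at most $1$. Multiply the signals by $\eta=cR_q$, with $c\le1/2$. They then have $\ell^1$ norm at most $\eta$, and $W(\mu,\mu')\ge c'\eta$ with $c'$ independent of $c$.

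In Example 4.1, both noise variances are $\sigma^2$. In Example 4.2, we choose them in $[\sigma^2-\eta^2,\sigma^2]$ so as to cancel $a_\nu^2[0]$. By (A.1), the two laws of $y$ then have the same cumulants of all orders below $q$.

Interpolate linearly between the two mixtures and between the two variances. Let $p_s$ be the resulting density of $y$, for $0\le s\le1$. Let $v\ge\sigma^2/2$ be the noise variance at time $s$, and $\dot v$ its derivative. Let $\Gamma$ be the finite signed measure $\sum_k\sum_t\nu_k\delta_{(\tau_tx_k)|_\Omega}$, summed over the translates that meet $\Omega$. Differentiating the characteristic function gives

$$\partial_sp_s(y)=\int\big(p_s(y-u)-p_s(y)\big)\,d\Gamma(u)+\frac{\dot v}2\nabla^2p_s(y).$$

Since the noise is Gaussian and independent of the occurrences, $\partial_sp_s(y)/p_s(y)=\mathbb E_s[H(\varepsilon)\mid y]$, where

$$H(\varepsilon)=\int\Big(e^{\langle u,\varepsilon\rangle/v-\|u\|^2/(2v)}-1\Big)d\Gamma(u)+\frac{\dot v}{2v^2}\big(\|\varepsilon\|^2-Nv\big).$$

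We now use the Hermite expansion, which underlies the moment-matching bounds in [9, 11]. It reads

$$e^{\langle u,\varepsilon\rangle/v-\|u\|^2/(2v)}=\sum_{j\ge0}\frac{\langle u^{\otimes j},H_j\rangle}{j!\,v^j}.$$

Here the Hermite tensors $H_j$ are mutually orthogonal, $H_2=\varepsilon\varepsilon^{\mathsf T}-vI$, and $\mathbb E\langle M,H_j\rangle^2=j!\,v^j\|M\|_F^2$ for symmetric $M$. Therefore

$$\mathbb E_sH^2=\sum_{j\ge1}\frac{\|M_j\|_F^2}{j!\,v^j},\qquad M_j=\int u^{\otimes j}\,d\Gamma(u)+\mathbf 1_{\{j=2\}}\dot vI .$$

The tensor $M_j$ is the difference between the $j$-th cumulant tensors of the two laws, so it vanishes for $j<q$. For $j\ge q\ge3$,

$$\|M_j\|_F^2\le N\Big(\sum_\ell|a_\nu^j[\ell]|\Big)^2\le N\eta^{2j}.$$

Since $\eta^2\le v$, we obtain

$$\|p_1-p_0\|_{L^1}\le\int_0^1(\mathbb E_sH^2)^{1/2}\,ds\le C\sqrt N(\eta/\sigma)^q\le Cc^q.$$

For small $c$, the total variation distance between the two laws is at most $1/2$. By Le Cam's two-point inequality, every estimator has risk at least $W(\mu,\mu')/4\ge cc'R_q/4$ under one of them. □
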